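# Exact Least Squares Solutions with Limited Network Bandwidth and Finite Inner Loops

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Martinez proposed a two-loop distributed least squares (LS) algorithm in which agents exchange only a scheduled part of their states. They proved exponential convergence for periodic spanning schedules and full column rank data, assuming that each inner loop reaches perfect consensus. We remove this assumption. If the blocks of the unknown are visited back and forth, a single inner iteration gives exponential convergence to an exact LS solution, for data of any rank and on any connected non-bipartite graph, with nothing to tune. Any positive self-weight extends this to bipartite graphs. For sufficiently large blocks, we then show that a spanning periodic block schedule admits one tuning valid for all full column rank data if and only if it is mirror symmetric, once consecutive repetitions are merged. Finally, for full column rank data, a finite inner loop length depending on the matrix and the network gives exact convergence for every schedule that selects each index infinitely often.

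**Keywords:** Distributed algorithm, least squares solutions, scheduling, symmetric Gauss–Seidel method.

## 1. Introduction

Regression problems with many unknowns often have their data spread over a network whose links cannot carry a whole estimate of the solution at once. Scheduling addresses this by letting the agents exchange and update a few entries at a time. If the agents must agree perfectly on those entries before moving on, however, a single step takes infinitely many messages. This work studies how much agreement is needed, and shows that the answer depends on a symmetry of the schedule.

*Literature review:* Distributed solvers for linear algebraic equations (LAEs) that exchange full vectors are available for exact solutions [3] and for LS solutions [4, 5]. Their messages can be cut into packets, but the agents then wait for a whole vector between updates. Scheduled algorithms update after every packet.

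The closest work is that of Liu and Martinez [1], which runs the method of [4] on the scheduled entries. Its main result, [1, Theorem 1], gives exponential convergence under perfect consensus, periodic spanning scheduling and full column rank. For truncated inner loops, [1, Theorem 2] guarantees convergence only to a neighborhood of the solution. Liu [2] later obtained exact convergence with a different, single-loop algorithm that transmits no auxiliary state. That result assumes a cyclic schedule, a sufficiently small step size and a diagonalizable algorithm matrix.

The order of updates is also known to matter for the alternating direction method of multipliers. Its cyclic three-block version can diverge [6], and symmetric Gauss–Seidel sweeps restore convergence [7], although such sweeps do not remove the worst-case slowness of cyclic coordinate descent [8]. In [7] the multiplier is frozen during a double sweep, whereas in [1] part of it changes with every message. Our energy identity adapts the classical argument for the Peaceman–Rachford and alternating triangular methods [9, 10] to this situation. For arbitrary schedules we use the finite length of trajectories of projections and the associated norm, ideas that come from [11, 12, 13].

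*Statement of contributions:* We keep the update rule of [1], allow an optional self-weight, and prove three results.

1. With a back-and-forth schedule, one inner iteration gives exact exponential convergence for every LAE, provided the graph is non-bipartite or the self-weight is positive (Theorem 1). The consensus and rank assumptions of [1] and the step size and diagonalizability assumptions of [2] are not needed. For full column rank, the rate is explicit.
2. Every mirror-symmetric spanning periodic block schedule has a tuning that works for all full column rank data. For any other spanning periodic block schedule with sufficiently large blocks, every self-weight and every periodic choice of finite inner loop lengths diverges on some data (Theorem 2).
3. For full column rank data, inner loops longer than a finite threshold give exact convergence whenever each index is scheduled infinitely often (Theorem 3). The threshold depends on the matrix and the network, but not on the schedule or the desired accuracy. This contains [1, Theorem 1].

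Section 2 poses the problem and Section 3 states the algorithm. Section 4 contains the theorems and their proofs. Section 5 works out an example, and Section 6 discusses what remains open.

*Notation.* We write $\mathsf L=\{1,\dots,l\}$ and $\mathsf N=\{1,\dots,n\}$. The Euclidean norm and its induced norm are $\|\cdot\|$, and $\|x\|_M^2=x^\top Mx$. The symbols $\dagger$ and $\mathsf H$ denote the pseudo-inverse and the conjugate transpose, and $\operatorname{col}$ stacks vectors. A matrix is *Schur* if its spectral radius is less than 1. Quadratic forms are extended to complex vectors as Hermitian forms.

## 2. Motivation and problem formulation

We look for an LS solution $x^*$, that is, a minimizer of $\|Ax-b\|$, of the LAE

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m. \tag{1}$$

There are $l\ge2$ agents on a connected undirected graph $G$, and $\mathcal N_i$ is the set of neighbors of agent $i$. The constraints are those of [1]. The rows of $(A,b)$ are divided among the agents, and the share $(A_i,b_i)$ of agent $i$ has at most $m^*$ rows. An agent can invert matrices of order at most $m^*$ and broadcast at most $n^*$ numbers at a time.

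Perfect consensus is generally reached only in the limit, and a stopping test based on accuracy is hard to coordinate across a network. It is therefore desirable to fix the inner loop lengths in advance.

**Problem 1.** *Determine when the algorithm of [1] finds an exact LS solution with finite inner loops, and when it can be tuned to do so without knowledge of the data.*

## 3. The distributed algorithm

Fix a self-weight $\vartheta\ge0$. Set $w_{ij}=1$ for $j\in\mathcal N_i$, $w_{ii}=\vartheta|\mathcal N_i|$, and $w_{ij}=0$ otherwise. Let $d_i=\sum_jw_{ij}$. For $S\subseteq\mathsf N$, let $A_{i,S}$ consist of the columns of $A_i$ indexed by $S$.

The algorithm uses a schedule $\Omega(t)\subseteq\mathsf N$ with $|\Omega(t)|\le n^*/2$, and inner loop lengths $s_t$.

1. Each agent chooses arbitrary $x^{(i)},y^{(i)}\in\mathbb R^n$. These states are never reset.
2. *Outer loop.* For $t=1,2,\dots$, put $S=\Omega(t)$ and run Step 3.
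3. *Inner loop.* Repeat $s_t$ times: agent $i$ broadcasts $x_S^{(i)},y_S^{(i)}$ and replaces them with the solution $x_S^+,y_S^+$ of

$$\begin{aligned}(d_iI+A_{i,S}^\top A_{i,S})x_S^++d_iy_S^+&=d_ix_S^{(i)}+\textstyle\sum_jw_{ij}y_S^{(j)}+A_{i,S}^\top\big(b_i-A_{i,S^c}x_{S^c}^{(i)}\big),\\ -d_ix_S^++d_iy_S^+&=d_iy_S^{(i)}-\textstyle\sum_jw_{ij}x_S^{(j)}.\end{aligned}\tag{2}$$

The estimate after outer iteration $t$ is $x^{(i)}(t)$. Perfect consensus corresponds to $s_t=\infty$.

For $\vartheta=0$, (2) is the linear system behind [1, (5)–(6)]. (Solving it gives $[\,I\;\;{-I}\,]$ as the last factor in the first term of [1, (6)].) Subtracting the two equations leaves the matrix $2d_iI+A_{i,S}^\top A_{i,S}$. By the Woodbury identity, its inversion reduces to one of order at most $m^*$. The constraints of Section 2 are thus met, and the self-weight costs no communication.

A *block schedule* has the form $\Omega(t)=\Omega_{\sigma(t)}$ for a partition $\Omega_1,\dots,\Omega_q$ of $\mathsf N$. It is *spanning* if every block occurs. The *back-and-forth schedule* repeats

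$$1,2,\dots,q,\;q,q-1,\dots,1.$$

## 4. Convergence analysis

Define

$$W=\Big[\frac{w_{ij}}{\sqrt{d_id_j}}\Big]\otimes I_n,\qquad L=I-W,\qquad H=\operatorname{diag}(A_i^\top A_i/d_i).$$

We use the following standard facts. One has $0\preceq L\preceq\frac2{1+\vartheta}I$ and $\ker L=\{\operatorname{col}(\sqrt{d_i}\alpha):\alpha\in\mathbb R^n\}$. The number $-1$ is an eigenvalue of $W$ only if $\vartheta=0$ and $G$ is bipartite. Its eigenvectors are then $\operatorname{col}(\pm\sqrt{d_i}\alpha)$, with signs given by the bipartition.

Let $P$ be the orthogonal projection onto $\operatorname{im}L$. Let $E_S$ keep the entries indexed by $S$ at every agent and erase the others. It commutes with $L$ and $P$. We abbreviate $E_j=E_{\Omega_j}$.

Fix an LS solution $x^*$ and put $g^*=\operatorname{col}\big(A_i^\top(A_ix^*-b_i)/\sqrt{d_i}\big)$. The normal equations give $g^*\in\operatorname{im}L$. Our error state is $u=(e,v)\in\mathcal U:=\mathbb R^{ln}\times\operatorname{im}L$, where

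$$e=\operatorname{col}\big(\sqrt{d_i}(x^{(i)}-x^*)\big),\qquad v=P\operatorname{col}\big(\sqrt{d_i}(y^{(i)}-x^{(i)})\big)+L^\dagger g^*.$$

**Lemma 1.** *An inner iteration on $S$ changes only the entries indexed by $S$, and*

$$E_S\big(2(e^+-e)+He^++2Le+Lv\big)=0,\qquad v^+=v+E_SLe. \tag{3}$$

*Proof.* Let $X=\operatorname{col}(\sqrt{d_i}x^{(i)})$ and $Y=\operatorname{col}(\sqrt{d_i}y^{(i)})$. On the entries in $S$, (2) reads

$$X^++Y^++He^++g^*=X+WY,\qquad Y^+-X^+=Y-WX.$$

The second equation adds $LX=Le$ to $Y-X$. The difference of the two equations is $2X^++He^+=2WX-Lv$. Since $X-e$ is a constant vector in $\ker L$, (3) follows. □

### 4.1. Convergence with one inner iteration

Consider the back-and-forth schedule with $s_t=1$. A *sweep* is half a period, and $u^k=(e^k,v^k)$ denotes the error after $k$ sweeps. Put

$$D=\sum_jE_jHE_j,\qquad R_k=\begin{cases}\sum_{j<j'}E_jHE_{j'},&k\text{ even},\\ \sum_{j>j'}E_jHE_{j'},&k\text{ odd}.\end{cases}$$

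Then $R_{k+1}=R_k^\top$ and $H=D+R_k+R_{k+1}$. Each block is updated once per sweep, and $L$ does not couple different blocks. Hence (3) gives

$$(2I+D+R_{k+1})e^{k+1}=(2W-R_k)e^k-Lv^k,\qquad v^{k+1}=v^k+Le^k. \tag{4}$$

Because the order is reversed, the triangular matrix that acts on the new values in one sweep acts on the old values in the next. This yields an exact energy balance.

**Lemma 2.** *Let $M=2I+D+\frac12(2I-L)^2$ and $Q=H+I-W^2\succeq0$. Define*

$$\xi^k=(4I+2D+2R_k)e^k+Lv^k,\qquad V_k=\|\xi^k\|_{M^{-1}}^2+2\|v^k\|^2.$$

*Then $V_k$ is a positive definite quadratic form in $u^k$, whose matrix depends only on the parity of $k$, and*

$$V_k-V_{k+1}=4\|e^k\|_Q^2. \tag{5}$$

*Proof.* The matrix $4I+2D+2R_k$ has symmetric part $4I+D+H$, so it is invertible. This proves definiteness. By (4),

$$\xi^{k+1}=(4I-2R_k-4L+L^2)e^k-Lv^k.$$

Therefore

$$\xi^k+\xi^{k+1}=2Me^k,\qquad \xi^k-\xi^{k+1}=(2D+4R_k+4L-L^2)e^k+2Lv^k.$$

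The symmetric part of $2D+4R_k$ is $2H$, so

$$\|\xi^k\|_{M^{-1}}^2-\|\xi^{k+1}\|_{M^{-1}}^2=(e^k)^\top(4H+8L-2L^2)e^k+4(e^k)^\top Lv^k.$$

Also, $2\|v^k\|^2-2\|v^{k+1}\|^2=-4(e^k)^\top Lv^k-2\|Le^k\|^2$. Adding these identities and using $2L-L^2=I-W^2$ proves (5). □

To state the rate, let

$$\gamma=1-\max\{|\lambda|:\lambda\ne1\text{ is an eigenvalue of }W\},\qquad \mu=\frac{\lambda_{\min}(A^\top A)}{\sum_id_i},$$

$$h=\|H\|\,(1+\lceil\log_2q\rceil),\qquad \chi=1+h/\gamma.$$

**Theorem 1.** *Suppose that $G$ is not bipartite or that $\vartheta>0$. Use the back-and-forth schedule with $s_t=1$. For every $A$, $b$ and initial state, all $x^{(i)}(t)$ converge exponentially to a common LS solution of (1). If $A$ has full column rank, then*

$$\|x^{(i)}(t)-x^*\|\le c\,\exp\Big(-\frac{t}{4q\tau}\Big)\|u(0)\|,\qquad \tau=12\Big(\frac1{\gamma^3}+\frac{\chi^3}{\mu}\Big), \tag{6}$$

*where $c$ is independent of $t$, $b$ and the initial state.*

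*Proof.* The hypothesis gives $\gamma>0$, so $\ker Q=\ker H\cap\ker L$.

By Lemma 2, the powers of the map $u^0\mapsto u^2$ are bounded. Its eigenvalues thus lie in the closed unit disk, and those on the circle are semisimple. Let $u^0$ be an eigenvector for an eigenvalue on the circle. Then $V_k$ is constant, so $He^k=Le^k=0$ for all $k$, and (4) becomes

$$(2I+D+R_{k+1})(e^{k+1}-e^k)=-Lv^k.$$

Take the inner product with $e^{k+1}-e^k\in\ker L$. The matrix on the left has positive definite symmetric part, so $e^{k+1}=e^k$. Then $Lv^k=0$, and hence $v^k=0$.

The eigenvalue is therefore 1, with eigenvector in $\ker Q\times\{0\}$. Both sweeps fix this subspace pointwise, so every trajectory $u^k$ converges exponentially to one of its points. At such a point all agents hold the same element of $x^*+\ker A$. During a sweep, each entry of $e$ equals the corresponding entry of $e^k$ or $e^{k+1}$. This proves the first claim.

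Now let $A$ have full column rank. We have $\gamma\|Pe\|^2\le e^\top(I-W^2)e$. Also $\mu\le\|H\|$, and

$$\mu\|e-Pe\|^2\le\|e-Pe\|_H^2\le2\|e\|_H^2+2\|H\|\|Pe\|^2.$$

It follows that

$$\|Pe\|^2\le\frac1\gamma\|e\|_Q^2,\qquad \|e\|^2\le\frac{3\chi}{\mu}\|e\|_Q^2. \tag{7}$$

Repeatedly halving the list of blocks writes $R_k$ as a sum of $\lceil\log_2q\rceil$ matrices. Each consists of submatrices of $H$ with disjoint rows and columns, and so has norm at most $\|H\|$. Thus $\|R_k\|\le h$ and $\|D+R_k\|\le h$.

Put $a_k=\|e^k\|_Q^2+\|e^{k+1}\|_Q^2$. Applying $P$ to (4) gives

$$\|Lv^k\|\le2\|Pe^k\|+2\|Pe^{k+1}\|+h\|e^k\|+h\|e^{k+1}\|.$$

By (7), $\|Lv^k\|^2\le(16/\gamma+12h^2\chi/\mu)a_k$. Since $M\succeq2I$, $\gamma\le1$ and $\gamma\|v^k\|\le\|Lv^k\|$,

$$V_k\le(4+2h)^2\|e^k\|^2+\frac3{\gamma^2}\|Lv^k\|^2\le48\Big(\frac1{\gamma^3}+\frac{\chi^3}\mu\Big)a_k=4\tau a_k.$$

By (5), $V_{k+2}=V_k-4a_k\le(1-1/\tau)V_k$. Two sweeps take $2q$ iterations, and (6) follows. □

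**Remark 1.** The authors of [1] ask whether different agents can update different parts of the solution. Theorem 1 remains true if each agent sweeps back and forth through its own ordered partition into $q$ blocks, provided the sums in (2) use the values from the start of the sweep. For this, each agent starts from zero, broadcasts the block it has just updated, and stores the received sums for the next sweep. Equation (4) still holds, with $D$ and $R_k$ defined agent by agent, and the proof is unchanged.

### 4.2. Schedules that admit a data-independent tuning

Consecutive occurrences of a block form one longer inner loop. In this subsection we merge them, so that $q\ge2$ and $\sigma(t)\ne\sigma(t+1)$. Extend a periodic $\sigma$ to $\mathbb Z$. We call it *mirror symmetric* if, for some $t_0$,

$$\sigma(t_0-t)=\sigma(t)\qquad\forall t\in\mathbb Z.$$

The back-and-forth schedule is mirror symmetric. The cyclic schedule is not when $q\ge3$. The next two lemmas turn a lack of symmetry into unfavorable data.

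**Lemma 3.** *Suppose $\sigma$ has minimal period $T$ and is not mirror symmetric. There are linearly independent $p_t\in\mathbb C^T$, $t\in\mathbb Z/T\mathbb Z$, such that*

$$(p_t-p_{t-1})^{\mathsf H}(p_{t'}-p_t)=0\ \text{ whenever }\sigma(t)=\sigma(t'),\qquad \sum_t(p_t-p_{t-1})^{\mathsf H}p_t\notin\mathbb R. \tag{8}$$

*Proof.* Call the level sets of $\sigma$ *classes*, and let $(\nabla f)_t=f_t-f_{t-1}$. Let $\mathcal Z$ be the space of real $T\times T$ matrices $\Lambda$ that are block diagonal with respect to the classes and satisfy $\Lambda\mathbf1=0$. Write $\langle X,Y\rangle=\sum X_{tt'}Y_{tt'}$. For the Gram matrix $\Gamma_{tt'}=p_t^{\mathsf H}p_{t'}$, (8) says that

$$\langle\nabla^\top\Lambda,\Gamma\rangle=0\quad\forall\Lambda\in\mathcal Z,\qquad \langle\nabla^\top,\Gamma\rangle\notin\mathbb R.$$

We construct the real and imaginary parts of $\Gamma$ separately.

*Real part.* We claim that some real $\Gamma_0\succ0$ is orthogonal to $\nabla^\top\mathcal Z$. By the separation theorem, it suffices to show that $\Lambda\in\mathcal Z$ and $Y:=\nabla^\top\Lambda+\Lambda^\top\nabla\succeq0$ imply $\Lambda=0$.

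Let $\mathcal F_k$ consist of the indicators of the level sets of $t\mapsto(\sigma(t),\dots,\sigma(t-k+1))$. By definition, $\Lambda$ annihilates $\mathcal F_1$. Suppose it annihilates $\mathcal F_k$, and take $f\in\mathcal F_k$. Then $f^\top Yf=0$, so $Yf=0$ and $\Lambda^\top\nabla f=0$. The vector $f$ is supported in one class, and its shift $(f_{t-1})_t$ vanishes on that class. Since $\Lambda^\top$ preserves classes, it annihilates the restriction of this shift to each class. These restrictions include every member of $\mathcal F_{k+1}$.

Adjacent times lie in different classes, so the diagonal class blocks of $Y$ are those of $\Lambda+\Lambda^\top$. For $f'\in\mathcal F_{k+1}$ we thus have $f'^\top Yf'=0$, and hence $Yf'=0$. Restricting this equation to the class of $f'$ gives $\Lambda f'=0$. By induction, $\Lambda$ annihilates $\mathcal F_T$. This is the standard basis, because $T$ is minimal. The claim follows.

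*Imaginary part.* We claim that some real skew-symmetric $\Gamma_1$ is orthogonal to $\nabla^\top\mathcal Z$ but not to $\nabla^\top$. Otherwise $\nabla^\top U$ is symmetric for some $U=I-\Lambda$ with $\Lambda\in\mathcal Z$. This means

$$U_{t,t'}-U_{t+1,t'}=U_{t',t}-U_{t'+1,t}.$$

For $t,t'$ in one class, the subtracted terms vanish. Hence $U$ is symmetric. The identity then gives $U_{t+1,t'}=U_{t,t'+1}$ for all $t,t'$, so $U_{t,t'}$ depends only on $t+t'$. As $U\mathbf1=\mathbf1$, there is $t_0$ with $U_{t,t_0-t}\ne0$ for every $t$. Thus $\sigma(t)=\sigma(t_0-t)$, a contradiction.

For small $\eta>0$, the matrix $\Gamma_0+\mathrm i\eta\Gamma_1$ is positive definite and is the required Gram matrix. □

Let $T$ now be any period of a spanning $\sigma$. Let $\hat H\succeq0$ be a Hermitian matrix with $q$ positive definite diagonal blocks, and again write $E_j$ for the block projections. The recursion

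$$\delta_0=0,\qquad \delta_t=\delta_{t-1}+(E_{\sigma(t)}\hat HE_{\sigma(t)})^\dagger(\phi-\hat H\delta_{t-1}) \tag{9}$$

defines a matrix $C(\hat H)$ through $\delta_T=C(\hat H)\phi$. This matrix is invertible. Indeed, every nonzero step strictly decreases $\delta^{\mathsf H}\hat H\delta-2\operatorname{Re}\phi^{\mathsf H}\delta$. So $\delta_T=0$ forces all steps to vanish, and then $\phi=0$.

**Lemma 4.** *Suppose $\sigma$ is spanning, periodic and not mirror symmetric. Let $n_j$ count the occurrences of $j$ in a minimal period. There is such a matrix $\hat H$, with block sizes $n_j$, for which $\ker\hat H=\mathbb Cz$ and*

$$\beta:=z^{\mathsf H}C(\hat H)^{-1}z\notin\mathbb R.$$

*Proof.* Extend the points of Lemma 3 periodically and translate them so that $p_0=0$. This preserves (8). Let the columns of $B_j$ be an orthonormal basis of $\operatorname{span}\{p_t-p_{t-1}:\sigma(t)=j\}$, which has dimension $n_j$. Put $B=[B_1\ \cdots\ B_q]$. By (8), $\phi_j:=B_j^{\mathsf H}p_t$ is the same for all $t$ with $\sigma(t)=j$.

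Run (9) with the matrix $B^{\mathsf H}B$ and $\phi=\operatorname{col}(\phi_j)$. By induction, step $t$ adds $B_{\sigma(t)}^{\mathsf H}(p_t-p_{t-1})$ to block $\sigma(t)$, and $B\delta_t=p_t$. Hence $z=\delta_T$ satisfies $Bz=0$, and

$$z^{\mathsf H}C(B^{\mathsf H}B)^{-1}z=z^{\mathsf H}\phi=\sum_{t=1}^T(p_t-p_{t-1})^{\mathsf H}p_t\notin\mathbb R.$$

In particular $z\ne0$. By continuity, $\hat H=B^{\mathsf H}B+\eta(\|z\|^2I-zz^{\mathsf H})$ has the required properties for small $\eta>0$. □

**Theorem 2.** *Consider a spanning block schedule with minimal period $T$ and $\sigma(t)\ne\sigma(t+1)$.*

*(a) Suppose $\sigma$ is mirror symmetric and $s_t=s$ is even. There is $\vartheta_0$, depending only on $sT$, such that for $\vartheta\ge\vartheta_0$ all $x^{(i)}(t)$ converge exponentially to $x^*$. This holds for every connected $G$, every $A$ of full column rank, every $b$ and every initial state.*

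*(b) Suppose $\sigma$ is not mirror symmetric and $|\Omega_j|\ge2n_j$ for all $j$. Fix any connected $G$, any $\vartheta\ge0$ and any periodic sequence of finite lengths $s_t$. There is $A$ of full column rank, with $n$ rows per agent, for which the estimates are unbounded for every $b$, all $x^{(i)}(0)$ and almost all $y^{(i)}(0)$.*

*Proof of (a).* The number $t_0$ is even, since otherwise the reflection would exchange two adjacent times. Start a period halfway through the inner loop at a positive time congruent to $t_0/2$ modulo $T$. The blocks $j_1,\dots,j_{T'}$ used in the next $T'=sT$ inner iterations then form a palindrome. Below, constants in $O(\cdot)$ depend only on $T'$. We take $\epsilon=1/(1+\vartheta)\le1/2$ sufficiently small in terms of $T'$.

*Normalization.* Put

$$\delta=(2I+D)^{1/2}e,\qquad \tilde Q=(2I+D)^{-1/2}(H+2L)(2I+D)^{-1/2},\qquad B=L(2I+D)^{-1/2}.$$

Full column rank gives $\tilde Q\succ0$. Since $L\preceq2\epsilon I$, the diagonal blocks of $\tilde Q$ are at most $I$, and

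$$\|E_j\tilde QE_{j'}\|\le1,\qquad\|\tilde Q\|\le q\le T',\qquad\|B\|\le2\epsilon,\qquad B^\top B\preceq\epsilon\tilde Q. \tag{10}$$

Moreover, $B$ commutes with each $E_j$. By (3), an inner iteration on block $j$ multiplies $(\delta,v)$ by $I-K_jF$, where

$$K_j=\begin{bmatrix}E_j&0\\0&-E_j\end{bmatrix},\qquad F=\begin{bmatrix}\tilde Q&B^\top\\B&0\end{bmatrix}.$$

A whole period multiplies it by $I-\mathbf CF$, where

$$\mathbf C=\sum_{k\ge1}\ \sum_{t_1<\dots<t_k}(-1)^{k-1}K_{j_{t_k}}F\cdots FK_{j_{t_1}}=:\begin{bmatrix}C_1&Z\\Z^\top&-C_2\end{bmatrix}. \tag{11}$$

This matrix is symmetric, because transposition reverses each product and the sequence is a palindrome. Write $g=\tilde Q\delta+B^\top v$ and $r=B\delta$ at the start of a period, and let $\Delta$ denote the change over the period.

*First quadratic form.* If $B$ is replaced by 0, then $\mathbf C$ becomes $\operatorname{diag}(C_0,-\Theta)$, where $\Theta=\sum_tE_{j_t}\succeq I$. In that case, a step of length $\ell_t$ in $\delta$ decreases $\|\delta\|_{\tilde Q}^2$ by at least $\ell_t^2$. Since every block is visited, (10) also gives $\|E_jg\|\le\sum_t\ell_t$ for each $j$. The decrease over a period is therefore at least $\|g\|^2/(qT')$. As $g=\tilde Q\delta$ is arbitrary,

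$$2C_0-C_0\tilde QC_0\succeq\frac1{qT'}I,\qquad\text{and so}\qquad C_0\succeq\frac1{2qT'}I.$$

Restoring $B$ changes $\mathbf C$ and $F$ by $O(\epsilon)$. The form $\Psi_1=\|\delta\|_{\tilde Q}^2+2v^\top B\delta$ thus satisfies

$$\Delta\Psi_1=-\begin{bmatrix}g\\r\end{bmatrix}^\top(2\mathbf C-\mathbf CF\mathbf C)\begin{bmatrix}g\\r\end{bmatrix}\le-\frac{\|g\|^2}{2qT'}+O(\|r\|^2). \tag{12}$$

*Second quadratic form.* The matrices $C_2$ and $C_3=C_1+ZC_2^{-1}Z^\top$ are positive definite, and they and their inverses are $O(1)$. Define

$$\delta'=\delta+ZC_2^{-1}v,\qquad \Psi_2=\|\delta'\|_{C_3^{-1}}^2+\|v\|_{C_2^{-1}}^2.$$

From $\Delta\delta'=-C_3g$ and $\Delta v=-Z^\top g+C_2r$ we obtain

$$\Delta\Psi_2=-2\|\delta\|_{\tilde Q}^2-4g^\top ZC_2^{-1}v+O(\|g\|^2+\|r\|^2).$$

In every term of (11) with $k\ge2$, the second block column ends in $B^\top E_j=E_jB^\top$. Hence $Z=Z'B^\top$ and $C_2=\Theta+Z''B^\top$, with $Z',Z''=O(1)$. It follows that $B^\top C_2^{-1}=(\Theta+B^\top Z'')^{-1}B^\top$, and so

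$$\|ZC_2^{-1}v\|=O(\|B^\top v\|)=O(\|g\|+\|\delta\|_{\tilde Q}).$$

Young's inequality now gives

$$\Delta\Psi_2\le-\|\delta\|_{\tilde Q}^2+O(\|g\|^2+\|r\|^2). \tag{13}$$

*Combination.* By (10), $\|r\|^2\le\epsilon\|\delta\|_{\tilde Q}^2$. Choose first $\kappa$ large and then $\epsilon$ small, both in terms of $T'$. Then (12) and (13) yield

$$\Delta(\Psi_2+\kappa\Psi_1)\le-\tfrac12\|\delta\|_{\tilde Q}^2-\|g\|^2.$$

The right side is negative definite, since $B^\top$ is injective on $\operatorname{im}L$. The form $\Psi_2+\kappa\Psi_1$ is positive definite for small $\epsilon$, since $\Psi_1\ge-4\epsilon\|\delta\|\|v\|$. Hence the period map is Schur.

*Proof of (b).* Work over a common period of $\sigma$ and $s_t$. Identify $2n_j$ real coordinates of $\Omega_j$ with $\mathbb C^{n_j}$, so that Hermitian matrices become real symmetric ones. Give any remaining coordinates decoupled identity data. They evolve separately and can be ignored.

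Let $\hat H_1$, $z$ and $\beta$ come from Lemma 4, and put $\hat H_i=I$ for $i\ge2$. For a new small parameter $\epsilon>0$, choose

$$A_i=\epsilon^{-1}(d_i\hat H_i)^{1/2}.$$

Then $A$ has full column rank, and $H=\epsilon^{-2}\hat H$ with $\hat H=\operatorname{diag}(\hat H_i)$. With $\nu=\epsilon v$, an inner iteration on block $j$ is

$$e^+=e-(2\epsilon^2E_j+E_j\hat HE_j)^\dagger(\hat He+2\epsilon^2Le+\epsilon L\nu),\qquad \nu^+=\nu+\epsilon E_jLe.$$

This map is analytic near $\epsilon=0$. Repeating a step of (9) has no further effect, so the period map is

$$\mathbf P(\epsilon)=\mathbf P_0+\epsilon\mathbf P_1+O(\epsilon^2),\qquad \mathbf P_0=\begin{bmatrix}I-C\hat H&0\\0&I\end{bmatrix},\quad \mathbf P_1=\begin{bmatrix}0&-CL\\N&0\end{bmatrix}.$$

Here $C=\operatorname{diag}(C(\hat H_i))$. On $\ker\hat H$ we have $N=\Theta L$, where $\Theta=\sum_ts_tE_{\sigma(t)}\succ0$.

Put $\hat z=\operatorname{col}(z,0,\dots,0)$. The kernel of $C\hat H$ is $\mathbb C\hat z$, and $\hat z^{\mathsf H}C^{-1}$ is a left null vector. Their pairing is $\beta\ne0$. Hence 1 is a semisimple eigenvalue of $\mathbf P_0$, with eigenprojection $\mathbf E=\operatorname{diag}(\hat z\hat z^{\mathsf H}C^{-1}/\beta,\,I)$. On its range, $\mathbf E\mathbf P_1\mathbf E$ acts by

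$$(\alpha\hat z,\nu)\mapsto\Big(-\frac{\hat z^{\mathsf H}L\nu}{\beta}\hat z,\ \alpha\Theta L\hat z\Big).$$

Its nonzero eigenvalues are simple, and they are the two solutions of

$$\lambda^2=-\frac{\hat z^{\mathsf H}L\Theta L\hat z}{\beta}. \tag{14}$$

The numerator is positive because $L\hat z\ne0$, and $\beta$ is not real. One solution therefore has $\operatorname{Re}\lambda>0$. Its right eigenvector has a nonzero $e$-part, and its left eigenvector has a nonzero $\nu$-part.

We apply the reduction theorem for analytic matrix families [14, Chapter II, §2.3]. It states that if 1 is semisimple for $\mathbf P_0$ and $\lambda\ne0$ is a simple eigenvalue of $\mathbf E\mathbf P_1\mathbf E$, then $\mathbf P(\epsilon)$ has a simple eigenvalue $1+\epsilon\lambda+O(\epsilon^2)$ whose eigenprojection tends to that of $\lambda$.

For small $\epsilon>0$ this eigenvalue lies outside the unit disk, and the two eigenvector parts remain nonzero. For any $e(0)$, almost every $\nu(0)$ excites this mode, and then $e$ is unbounded. □

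Thus, when $|\Omega_j|\ge2n_j$, mirror symmetry is necessary and sufficient for some self-weight and periodic finite inner loop lengths to work for all full column rank data. For the cyclic schedule the size condition is just $|\Omega_j|\ge2$.

### 4.3. Convergence under arbitrary schedules

We now allow the inner loop length to depend on the data. The sets $\Omega(t)$ may overlap and need not be periodic. Throughout, $A$ has full column rank, $G$ is any connected graph and $\vartheta\ge0$.

Let $\mathcal U_S$ be the subspace of $\mathcal U$ supported on $S$. Let $\Phi_S$ be the restriction to $\mathcal U_S$ of one inner iteration on $S$. The next lemma is essentially the convergence result of [4]. We include a proof that covers $\vartheta=0$.

**Lemma 5.** *For every nonempty $S\subseteq\mathsf N$, the map $\Phi_S$ is Schur.*

*Proof.* Apply Lemma 2 with $q=1$ to the columns in $S$. An eigenvector $(e,v)$ with eigenvalue $|\zeta|\ge1$ must satisfy $He=0$ and $W^2e=e$. By (3),

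$$\zeta e=We-\tfrac12Lv,\qquad(\zeta-1)v=Le.$$

Let $e_\pm$ be the components of $e$ in the eigenspaces of $W$ for $\pm1$. These equations give $(\zeta-1)e_+=0$ and $(\zeta^2+1)e_-=0$, so at most one component is nonzero. Thus $e=\operatorname{col}(\pm\sqrt{d_i}\alpha)$ for some signs, and $He=0$ gives $A\alpha=0$. Hence $e=0$, and then $v=0$, a contradiction. □

Define $\mathbf Q(e,v)=((H+2L)e+Lv,\ Le)$ on $\mathcal U$. The fixed points of (3) are the solutions of $E_S\mathbf Qu=0$. By Lemma 5, there is exactly one in $u+\mathcal U_S$. Call it $\Pi_Su$; it is the result of perfect consensus. An inner loop of length $s$ maps

$$u\mapsto\Pi_Su+\Phi_S^s(u-\Pi_Su). \tag{15}$$

Taking $S=\mathsf N$ shows that $\mathbf Q$ is invertible and $\Pi_{\mathsf N}=0$.

**Lemma 6.** *There is $c_*\ge1$ such that every sequence $u_t=\Pi_{S_t}u_{t-1}$ satisfies $\sum_t\|u_t-u_{t-1}\|\le c_*\|u_0\|$.*

*Proof.* We first prove a known fact about projections (see [11, 12, 13]). Let $f$ be a quadratic function on $\mathbb R^n$ with quadratic part $\|A\alpha\|^2$. Consider finitely many exact minimizations of $f$ over index sets whose union $J$ has at most $k$ elements. We claim that the length of the path, in the norm $\|A\cdot\|$, is at most $c_k\sqrt\Delta$. Here $\Delta$ is the total decrease of $f$, and $c_k$ depends only on $A$ and $k$.

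Take $c_0=0$ and proceed by induction. Cut the path into consecutive shortest pieces covering $J$, possibly followed by an incomplete piece. Let $\Delta_p$ be the decrease in piece $p$. The squared length of a single step equals its decrease, and a piece without its last step uses fewer than $k$ indices. So piece $p$ has length at most $(c_{k-1}+1)\sqrt{\Delta_p}$.

Let $G_p$ be the gap, at the start of piece $p$, between $f$ and its minimum over the coordinates in $J$. In a complete piece, each partial derivative indexed by $J$ vanishes at some point. Thus $\sqrt{G_p}$ is at most a constant times the length of the piece. This gives $G_p\le\eta\Delta_p$ for some $\eta\ge1$ depending on $A$ and $k$, and hence $G_{p+1}\le(1-1/\eta)G_p$. The first piece is complete, so

$$\sum_p\sqrt{\Delta_p}\le\sum_p\sqrt{G_p}\le2\eta\sqrt{G_1}\le2\eta^{3/2}\sqrt\Delta.$$

This proves the claim.

Now write $e=\operatorname{col}(\sqrt{d_i}\alpha)+Pe$. The equations $E_S\mathbf Q\Pi_Su=0$ show that $\Pi_S$ does three things in order:

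1. It erases the entries of $Pe$ indexed by $S$.
2. It minimizes $\|e\|_H^2$ over $\alpha_S$.
3. It sets $E_Sv=-E_SL^\dagger He$.

The vector $Pe$ changes in at most $n$ steps, and each of these moves $e$ by at most a constant times $\|e\|$. Between them the claim applies, with $\Delta$ at most the value of $\|e\|_H^2$ at the start of the stretch. Hence the path of $e$ has length at most a constant times $\|e_0\|$.

After its first update, each entry of $v$ is a fixed linear function of $e$, sampled at the update times. Its variation is therefore also at most a constant times $\|u_0\|$. □

Cut time into consecutive shortest intervals on which the scheduled sets cover $\mathsf N$. Let $k(t)$ be the number of such intervals completed by time $t$.

**Theorem 3.** *Let $A$ have full column rank. There are $s_0\in\mathbb N$ and $\lambda\in(0,1)$, depending only on the $A_i$, $G$ and $\vartheta$, with the following property. For every schedule, all lengths $s_0\le s_t\le\infty$, every $b$ and every initial state,*

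$$\|x^{(i)}(t)-x^*\|\le c_*\lambda^{k(t)}\|u(0)\|.$$

*In particular, the estimates converge to $x^*$ if each index is scheduled infinitely often. They converge exponentially if the schedule is periodic and spanning.*

*Proof.* Let $|u|_*$ be the supremum of the lengths in Lemma 6 over all sequences starting at $u$. This is a norm with $\|u\|\le|u|_*\le c_*\|u\|$, where the lower bound comes from $\Pi_{\mathsf N}=0$. By its definition,

$$|\Pi_Su|_*\le|u|_*-\|u-\Pi_Su\|.$$

By Lemma 5, choose $s_0$ so that $\|\Phi_S^s\|\le1/(2c_*)$ for all $S$ and all $s\ge s_0$. Put $\ell_t=\|u(t-1)-\Pi_{\Omega(t)}u(t-1)\|$. Then (15) gives

$$|u(t)|_*\le|u(t-1)|_*-\tfrac12\ell_t,\qquad\|u(t)-u(t-1)\|\le2\ell_t. \tag{16}$$

Consider a covering interval with initial state $u$, and let $\ell$ be the sum of $\ell_t$ over it. Each index belongs to some $\Omega(t)$ in the interval. The corresponding entries of $\mathbf Q\Pi_{\Omega(t)}u(t-1)$ vanish, and $\Pi_{\Omega(t)}u(t-1)$ is within $2\ell$ of $u$. Hence $\|\mathbf Qu\|\le2\sqrt n\|\mathbf Q\|\ell$, and

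$$|u|_*\le2c_*\sqrt n\,\|\mathbf Q\|\|\mathbf Q^{-1}\|\,\ell.$$

By (16), the norm $|\cdot|_*$ never increases, and over each covering interval it contracts by the factor

$$\lambda=1-\big(4c_*\sqrt n\,\|\mathbf Q\|\|\mathbf Q^{-1}\|\big)^{-1}.$$

Since $d_i\ge1$, we have $\|x^{(i)}-x^*\|\le\|u\|$, and the theorem follows. □

The case of $s_t=\infty$ and a periodic spanning schedule is [1, Theorem 1]. By Theorem 2(b), the dependence of $s_0$ on the data cannot be removed.

## 5. Example

We illustrate the effect of the schedule with an example that can be computed by hand. Take five agents on a ring, as in [1], with $\vartheta=0$. Let $n=6$, use three blocks of size two, and identify $\mathbb R^6$ with $\mathbb C^3$. With $\omega=\exp(2\pi\mathrm i/3)$, set

$$z=(1,\omega,\omega^2)^\top,\qquad \hat H_1=\mathbf1\mathbf1^\top+3I-zz^{\mathsf H},\qquad \hat H_2=\dots=\hat H_5=I,$$

and let $A_i=\epsilon^{-1}(2\hat H_i)^{1/2}$. The kernel of $\hat H_1$ is $\mathbb Cz$.

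For the cyclic schedule $1,2,3$, the matrix $C(\hat H_1)^{-1}$ is the lower triangular part of $\hat H_1$, diagonal included. This gives $\beta=(9-\mathrm i\sqrt3)/2$. With $s$ inner iterations the numerator in (14) is $9s/2$, so

$$\lambda^2=-\frac{9s}{9-\mathrm i\sqrt3},\qquad \operatorname{Re}\lambda\approx\pm0.094\sqrt s.$$

For each fixed $s$ and all sufficiently small $\epsilon$, the period map has spectral radius at least $1+0.09\epsilon\sqrt s$, and the algorithm is unstable.

The ring is not bipartite. By Theorem 1, the schedule $1,2,3,3,2,1$ with a single inner iteration therefore converges to the exact solution on the same data, for every $\epsilon>0$.

## 6. Discussion and conclusion

The algorithm of [1] does not need perfect consensus to be exact. One inner iteration suffices for the back-and-forth schedule, on a non-bipartite graph or with a positive self-weight. For full column rank data, a finite, data-dependent number suffices whenever every index keeps being scheduled. Among spanning periodic schedules with sufficiently large blocks, mirror symmetry decides whether a data-independent tuning exists.

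These results concern exactness and tuning. We do not claim that the rate (6) is optimal, or that it improves on full-vector methods whose messages are cut into packets. The constants $\vartheta_0$ and $s_0$ produced by the proofs are conservative.

Several questions remain. The divergent instances use $n$ rows per agent and blocks of size at least $2n_j$, so further schedules may be safe when the agents hold few rows or the blocks are small. It would also be useful to know which other mirror-symmetric schedules work without a self-weight, and whether Theorem 1 extends to time-varying graphs.
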